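# ABADIE CONSTRAINT QUALIFICATIONS OF FINITE ORDER AND OPTIMALITY CONDITIONS FOR NONPOLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many orders of Abadie's constraint qualification are needed for optimality conditions under a constraint $G(x)\in C$, where $C$ is closed and convex and the data are $C^2$. The qualification of order $k$ requires the tangent sets of orders up to $k$ to be nonempty and to agree with their linearizations. Let $d$ be the distance of the normal cone from polyhedrality. Order $2^d$ yields Lagrange multipliers without any closedness assumption, while for every $d\ge1$ order $2^d-1$ can fail. If $C$ is cone reducible, order $\max\{2,2^d\}$ also yields the second-order necessary condition in supremum form. For semidefinite constraints the orders are linear: $2d+2$ gives multipliers and, if $G$ is $C^3$, $3d+4$ gives the second-order condition with a multiplier for each critical direction. Both bounds are sharp up to $O(\log d)$. For semialgebraic $C$, a finite order depending only on $C$ suffices even without nonemptiness.

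**Key words:** *constraint qualifications, optimality conditions, higher-order tangent sets, facial reduction, semidefinite programming*

**Mathematics Subject Classification:** *90C46, 90C30, 90C22*

## 1 Introduction

We show that purely tangential constraint qualifications (CQs) give first- and second-order multiplier rules for nonpolyhedral constraints, and we find the order of tangency that this takes. When $C$ is polyhedral, the CQ of Abadie [1] gives Lagrange multipliers, and its second-order version gives the second-order necessary condition; see Kawasaki [9] and He and Sun [7]. Beyond the polyhedral case, Abadie's CQ has to be supplemented by the closedness of a linear image of the normal cone [2]. The second-order result of He and Sun for general $C$ [7, Theorem 2.4] assumes that multipliers exist, and its conclusion is an upper limit over multipliers of perturbed gradients. Exact conclusions are known under Robinson's CQ [3], constant rank conditions [2] and directional metric subregularity [6], all of which are uniform on a neighborhood or a directional neighborhood.

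We continue the sequence that begins with the CQs of Abadie and of He and Sun. The order needed depends on the number $d$ of facial reduction steps that can separate the normal cone from a polyhedral face. With $C^2$ data, multipliers exist at order $2^d$, and this order is exact. The second-order condition holds at order $2^{d+1}$ for compact convex subsets of the second-order tangent set. For cone reducible $C$ it holds for the whole set at order $\max\{2,2^d\}$. Thus, within that class, order two is always enough precisely when $d\le1$.

For semidefinite constraints the exponential growth disappears. The thresholds are $2d-O(\log d)$ for multipliers and $3d-O(\log d)$ for a second-order multiplier in each critical direction. With smooth data these CQs are strictly weaker than a local error bound. We also prove an exact penalty theorem of finite order for every closed semialgebraic set, convex or not.

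## 2 Optimality Conditions under Abadie Qualifications of Finite Order

Let $f:\Re^n\to\Re$ be $C^2$ and let $K\subset\Re^n$ be closed. We first look at the problem

$$\min f(x)\quad\text{subject to}\quad x\in K. \tag{2.1}$$

Our notation is that of [3, 7]. Thus $S^-$, $\sigma_S$, $T_S$ and $N_S$ are the negative dual cone, support function, contingent cone and normal cone of $S$, and $T_S^2$ is its outer second-order tangent set. Fix $x_0\in K$. An *arc* is a map $\gamma$, real analytic near $t=0$, with $\gamma(0)=x_0$. All limits in $t$ are taken as $t\downarrow0$.

**Proposition 2.1.** *Let $x_0$ be a local solution to* (2.1)*, and let $\gamma$ be an arc with $\liminf t^{-j}\operatorname{dist}(\gamma(t),K)=0$. If $f(\gamma(t))=f(x_0)+ct^j+o(t^j)$, then $c\ge0$.*

*Proof.* Along some sequence $t\downarrow0$ there are points $\gamma(t)+o(t^j)$ in $K$. Since $f$ is locally Lipschitz, its values there are $f(x_0)+ct^j+o(t^j)$. □

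We now turn to the problem

$$\min f(x)\quad\text{subject to}\quad G(x)\in C, \tag{2.2}$$

where $G:\Re^n\to\Re^m$ is $C^2$ and, except in Theorem 2.7, $C$ is closed and convex. Put $K=G^{-1}(C)$ and

$$A=DG(x_0),\qquad N=N_C(G(x_0)),\qquad r(x)=\operatorname{dist}(G(x),C).$$

The multiplier set and the critical cone are

$$\Lambda(x_0)=\{\lambda\in N: Df(x_0)+A^*\lambda=0\},\qquad C(x_0)=\{h: Ah\in T_C(G(x_0)),\ Df(x_0)h\le0\}.$$

We say that the *Abadie CQ of order $k$* holds at $x_0$ if, for $j=1,\dots,k$ and every arc $\gamma$,

- **(A1)** $\liminf t^{-j}r(\gamma(t))=0$ implies $\liminf t^{-j}\operatorname{dist}(\gamma(t),K)=0$;
- **(A2)** $r(\gamma(t))=o(t^{j-1})$ implies $r(\gamma(t)+t^jw)=o(t^j)$ for some $w\in\Re^n$.

Condition (A1) equates the $j$th-order tangent sets of $K$ with their linearizations. Condition (A2) says that the linearized inner sets are nonempty. Order one is Abadie's CQ. Order two is the CQ of [7] in all linearized directions, with the nonemptiness required there imposed on the inner sets. Inner and outer sets coincide if $C$ is semialgebraic.

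We say that a curve $y(t)$ in $\Re^m$ *absorbs* a cone $R$ at order $\alpha>0$ if $\operatorname{dist}(y(t)+t^\alpha v,C)=o(t^\alpha)$ for every $v\in R$. The next result extends the inclusion [3, (3.63)] to arbitrary orders.

**Proposition 2.2.** *Let $y(t)$ absorb a closed convex cone $R$ at order $\alpha$, and let $u\in R$ and $\beta>\alpha$. If $\tilde y(t)=y(t)+t^\alpha u+o(t^\alpha)$ and $\operatorname{dist}(\tilde y(t),C)=o(t^\beta)$, then $\tilde y(t)$ absorbs $T_R(u)$ at order $\beta$.*

*Proof.* Let $v=s(u'-u)$ with $u'\in R$ and $s>0$, and put $\theta=st^{\beta-\alpha}$. Then

$$\tilde y(t)+t^\beta v=(1-\theta)\tilde y(t)+\theta\,[y(t)+t^\alpha u'+o(t^\alpha)].$$

By convexity, the distance of this point from $C$ is $o(t^\beta)+\theta\,o(t^\alpha)=o(t^\beta)$. Such vectors $v$ are dense in $T_R(u)$, and the distance function is Lipschitz. □

Call $(w_0,\dots,w_{e-1})$ a *chain* of length $e\ge0$ if $Aw_i\in R_i$ for all $i<e$, where

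$$R_0=T_C(G(x_0)),\qquad R_{i+1}=T_{R_i}(Aw_i).$$

These are lexicographic tangent cones in the sense of Roshchina and Tunçel [13]. We call $R_e$ the *final cone*, and we attach to the chain the arc

$$\pi_e(t)=x_0+\sum_{i=0}^{e-1}t^{\,2^e-2^{e-1-i}}w_i .$$

A similar doubling of exponents appears in Sturm's error bounds [14].

**Proposition 2.3.** *If* (A2) *holds for $j\le2^e$, then for every chain of length $e$ there is $w'$ such that $G(\pi_e(t)+t^{2^e}w')$ absorbs $R_e$ at order $2^e$.*

*Proof.* We use induction on $e$, and prove at the same time that $G(\pi_e(t))$ absorbs $R_e$ at every order $\beta\in(2^e-1,2^e)$. For $e=0$ both statements hold with $w'=0$, because $C$ is convex.

Assume them for $e$ and let $\alpha=2^{e+1}-1$. Taking $\beta=\alpha/2$ and replacing $t$ by $t^2$, we see that $y(t)=G(\pi_e(t^2))$ absorbs $R_e$ at order $\alpha$. Since $\pi_{e+1}(t)=\pi_e(t^2)+t^\alpha w_e$,

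$$G(\pi_{e+1}(t))=y(t)+t^\alpha Aw_e+o(t^\alpha).$$

Hence $r(\pi_{e+1}(t))=o(t^\alpha)$. By (A2), there is $w'$ with $r(\pi_{e+1}(t)+t^{\alpha+1}w')=o(t^{\alpha+1})$. In particular $r(\pi_{e+1}(t))=O(t^{\alpha+1})$. Now apply Proposition 2.2 to $G(\pi_{e+1}(t))$ with $\beta\in(\alpha,\alpha+1)$, and to $G(\pi_{e+1}(t)+t^{\alpha+1}w')$ with $\beta=\alpha+1$. □

For a closed convex cone $F$, let $\ell(F)$ be the largest number of nonpolyhedral members in a strictly decreasing sequence of faces of $F$. This is the *distance to polyhedrality* of Lourenço, Muramatsu and Tsuchiya [10]. Fix any factorization $N=N^1\times\dots\times N^l$ in suitable linear coordinates, possibly with $l=1$, and set

$$d=\ell(N^1)+\dots+\ell(N^l).$$

Always $d\le\max\{m-2,0\}$. A polyhedral factor contributes $0$. A second-order cone or a three-dimensional cone contributes at most $1$, and the semidefinite cone $\mathcal S^p_+$ contributes $p-1$.

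The following is facial reduction [4], in the form developed in [10].

**Proposition 2.4.** *There is a chain of length $e\le d$ such that $Df(x_0)w_i=0$ for all $i<e$, $\Lambda(x_0)\subset R_e^-$, and $R_e$ is polyhedral if $e=d$. Moreover:*

(a) *If $\Lambda(x_0)=\emptyset$, then some $w$ satisfies $Aw\in R_e$ and $Df(x_0)w<0$.*

(b) *If $b\in\Re^m$, $\mathcal T$ is a nonempty compact convex set, and $\mu=\sup_{\lambda\in\Lambda(x_0)}\{\langle\lambda,b\rangle-\sigma_{\mathcal T}(\lambda)\}$ is finite, then some $w$ satisfies $Aw+b\in\mathcal T+R_e$ and $Df(x_0)w=\mu$.*

*Proof.* Suppose that $R_i^-$ contains $\Lambda(x_0)$ and is a product of faces of the factors, as is the case for $i=0$. Write $R_i^-=F\times P$, where $P$ collects the polyhedral faces. If $\Lambda(x_0)$ meets $\operatorname{ri}F\times P$, stop with $e=i$.

Otherwise the separation theorem [10, Theorem 4] gives $w$ with $Aw\in R_i$ such that either $Df(x_0)w<0$, or $Df(x_0)w=0$ and $Aw$ is not orthogonal to $F\times\{0\}$. (If $A^*\lambda=-Df(x_0)$ has no solution at all, the first alternative holds with $Aw=0$.) In the first case $\Lambda(x_0)=\emptyset$, and we stop with (a). In the second case put $w_i=w$. Then $R_{i+1}^-=R_i^-\cap(Aw_i)^\perp$ is again a product of faces containing $\Lambda(x_0)$, and the sum of their values of $\ell$ has dropped. So the process stops at some $e\le d$, and all the faces are polyhedral if $e=d$.

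In case (b), $\Lambda(x_0)$ meets $\operatorname{ri}F\times P$. By [12, Theorem 28.2], the constraint $Df(x_0)+A^*\lambda=0$ in the definition of $\mu$ has a Kuhn–Tucker vector $w$:

$$\mu=Df(x_0)w+\sup_{\lambda\in R_e^-}\{\langle\lambda,Aw+b\rangle-\sigma_{\mathcal T}(\lambda)\}.$$

The last supremum is $0$ if $Aw+b$ lies in the closed convex set $\mathcal T+R_e$, and it is $\infty$ otherwise. □

Recall that $C$ is *cone reducible* at $G(x_0)$ if it coincides near this point with $\Xi^{-1}(Q)$, where $Q$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(G(x_0))=0$ and $D\Xi(G(x_0))$ is onto. We write

$$L(\lambda,h)=D^2f(x_0)(h,h)+\langle\lambda,D^2G(x_0)(h,h)\rangle,\qquad \mathcal O(h)=T_C^2(G(x_0),Ah).$$

Replacing $(G,C)$ by $(\Xi\circ G,Q)$ changes $r$ only up to constant factors, so it preserves (A1) and (A2). It also identifies the normal cones and the multiplier sets linearly, and it preserves $L(\lambda,h)-\sigma_{\mathcal O(h)}(\lambda)$ for $\lambda\in\Lambda(x_0)$ and $h\in C(x_0)$; see [3, Section 3.4.4]. After this reduction $G(x_0)=0$, $C$ is a cone, $\mathcal O(h)=T_C(Ah)$, and the support function term vanishes.

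**Theorem 2.5.** *Let $x_0$ be a local solution to* (2.2)*, and let the Abadie CQ of order $k$ hold at $x_0$.*

(i) *If $k\ge2^d$, then $\Lambda(x_0)\ne\emptyset$.*

(ii) *If $k\ge2^{d+1}$, then for every $h\in C(x_0)$ and every nonempty compact convex set $\mathcal T\subset\mathcal O(h)$,*

$$\sup_{\lambda\in\Lambda(x_0)}\{L(\lambda,h)-\sigma_{\mathcal T}(\lambda)\}\ge0. \tag{2.3}$$

(iii) *If $C$ is cone reducible at $G(x_0)$ and $k\ge\max\{2,2^d\}$, then* (2.3) *holds with $\mathcal T=\mathcal O(h)$ for every $h\in C(x_0)$.*

*Proof.* Let $(w_0,\dots,w_{e-1})$ be the chain of Proposition 2.4.

(i) Suppose $\Lambda(x_0)=\emptyset$. Take $w$ from Proposition 2.4(a) and $w'$ from Proposition 2.3. For $M>0$, the arc $\gamma(t)=\pi_e(t)+t^{2^e}(w'+Mw)$ satisfies $r(\gamma(t))=o(t^{2^e})$. Since $Df(x_0)w_i=0$ and $\|\pi_e(t)-x_0\|^2=O(t^{2^e})$,

$$f(\gamma(t))=f(x_0)+t^{2^e}\,[c+M\,Df(x_0)w]+o(t^{2^e}),$$

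with $c$ independent of $M$. For large $M$ this contradicts (A1) and Proposition 2.1.

(ii) By (i), $Df(x_0)h=0$ for all $h\in C(x_0)$. We prove the following statement.

(S) *Suppose some chain of length $e'$, with $2^{e'}\le k$, starts with $h$, consists of vectors annihilated by $Df(x_0)$, and has a final cone containing $R_e$. Then* (2.3) *holds for all nonempty compact convex $\mathcal T\subset\mathcal O(h)$.*

Put $b=D^2G(x_0)(h,h)$ and $q=D^2f(x_0)(h,h)$, and suppose (2.3) fails. Proposition 2.4(b) gives $w$, $z\in\mathcal T$ and $u\in R_e$ with

$$Aw+b=z+u,\qquad Df(x_0)w+q<0 .$$

With $a=2^{e'-1}$, the arc of the chain in (S) is $x_0+t^ah+p(t)$, where $p(t)=o(t^a)$ and $Df(x_0)p(t)=0$. By Proposition 2.3, there is $w'$ such that

$$y(t)=G(x_0)+t^aAh+Ap(t)+\tfrac12t^{2a}(Aw'+b)$$

absorbs $R_e$ at order $2a$. For $s\in(0,1)$ let

$$\gamma_s(t)=x_0+t^ah+s\,p(t)+\tfrac12t^{2a}[(1-s)w+sw'].$$

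Taylor's formula gives

$$G(\gamma_s(t))=(1-s)\left[G(x_0)+t^aAh+\tfrac12t^{2a}z\right]+s\left[y(t)+\tfrac{1-s}{2s}\,t^{2a}u\right]+o(t^{2a}).$$

The first bracket is within $o(t^{2a})$ of $C$ along a sequence, because $z\in\mathcal O(h)$. The second is within $o(t^{2a})$ of $C$ as $t\downarrow0$. Hence $\liminf t^{-2a}r(\gamma_s(t))=0$. On the other hand,

$$f(\gamma_s(t))=f(x_0)+\tfrac12t^{2a}\left[(1-s)Df(x_0)w+sDf(x_0)w'+q\right]+o(t^{2a}),$$

and this bracket is negative for small $s$. This contradicts (A1) and Proposition 2.1, and (S) follows.

Since $T_{R_0}(Ah)\supset R_0$ and tangent cones increase with the set, $(h,w_0,\dots,w_{e-1})$ is a chain whose final cone contains $R_e$. Thus (2.3) holds whenever $k\ge2^{e+1}$.

(iii) We may assume that $C$ is a cone and $G(x_0)=0$. We have to show that

$$v(h):=D^2f(x_0)(h,h)+\sigma_{\Lambda(x_0)}(D^2G(x_0)(h,h))\ge0 ,$$

which is (2.3) with $\mathcal T=\{0\}$. If $e<d$ or $d=0$, then $2^{e+1}\le k$ and we are done.

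Let $e=d\ge1$. Then $\Lambda(x_0)$ is a polyhedron. For $s>0$ the direction $h_s=h+sw_0$ is critical, and $T_{R_0}(Ah_s)\supset R_1$. So (S) applies to the chain $(h_s,w_1,\dots,w_{e-1})$ and gives $v(h_s)\ge0$.

By (A2) with $j=2$, some $w$ satisfies $Aw+D^2G(x_0)(h_s,h_s)\in T_C(Ah_s)$. Every multiplier belongs to $T_C(Ah_s)^-$, so $\sigma_{\Lambda(x_0)}(D^2G(x_0)(h_s,h_s))\le Df(x_0)w<\infty$. The support function of a polyhedron has a closed domain and is continuous on it. Letting $s\downarrow0$ gives $v(h)\ge0$. □

For semidefinite constraints, much lower orders give stronger conclusions. Scalar inequalities are $1\times1$ blocks and an equation is a pair of them, so these constraints do not affect $d$.

**Theorem 2.6.** *Let $C=\mathcal S_+^{m_1}\times\dots\times\mathcal S_+^{m_l}$ and $G=(G_1,\dots,G_l)$, so that $d=\sum_i\max\{\dim\ker G_i(x_0)-1,0\}$. Let $x_0$ be a local solution to* (2.2)*, and let the Abadie CQ of order $k$ hold at $x_0$.*

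(i) *If $k\ge2d+2$, then $A^*N$ is closed and $\Lambda(x_0)\ne\emptyset$.*

(ii) *If $k\ge3d+4$ and $G$ is $C^3$, then for every $h\in C(x_0)$ there is $\lambda\in\Lambda(x_0)$ with*

$$L(\lambda,h)-\sigma_{\mathcal O(h)}(\lambda)\ge0. \tag{2.4}$$

*Proof.* The Schur complement in each block is an analytic cone reduction, so we assume $G(x_0)=0$. We regard the values of $G$ as block diagonal matrices. For a subspace $V$, let $X|_V$ be the restriction of the quadratic form $X$ to $V$, and let $R(V)=\{X:X|_V\succeq0\}$. The tangent cone to $R(V)$ at $U$ is $R(\ker(U|_V))$.

In case (i) put $h=0$ and $\kappa=1$. In case (ii) let $h$ be the given direction and put $\kappa=2$. Set $B=\frac12D^2G(x_0)(h,h)$ and $V_0=\ker Ah$. Consider successively the systems

$$(\Sigma_0)\quad (Aw+B)|_{V_0}\succeq0,\qquad\qquad(\Sigma_i)\quad (Aw)|_{V_i}\succeq0\quad(i\ge1).$$

Here $w_i$ is a solution to $(\Sigma_i)$ of maximal rank, $U_0=Aw_0+B$, $U_i=Aw_i$ for $i\ge1$, and $V_{i+1}=\ker(U_i|_{V_i})$. In case (ii), the solutions to $(\Sigma_0)$ are the vectors $w$ with $r(x_0+th+t^2w)=o(t^2)$, so they exist by (A2). Averaging shows that, for every solution to $(\Sigma_i)$, the kernel of the restricted form contains $V_{i+1}$. Each $V_i$ is a direct sum of subspaces of the blocks.

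The main point is the claim

$$Aw\ \text{ vanishes on } V_1\times V_0\ \text{ for every solution } w \text{ to }(\Sigma_1). \tag{2.5}$$

*Step 1.* Let $(P_i)$ be the statement that $Aw$ vanishes on $V_{i+2}\times V_i$ for every solution $w$ to $(\Sigma_{i+1})$. Suppose $(P_i)$ holds. Since $U_{i+1}$ is positive definite on $V_{i+1}\ominus V_{i+2}$, for small $\varepsilon>0$ the form $(U_i+\varepsilon U_{i+1})|_{V_i}$ is positive semidefinite with kernel $V_{i+2}$. Maximality of the rank then gives $V_{i+2}=V_{i+1}$. In particular, $(P_0)$ implies (2.5).

Assume that (2.5) fails, and let $e\ge1$ be the least index with $V_{e+2}=V_{e+1}$. Then $(P_0),\dots,(P_{e-1})$ all fail.

If in every block the part of $V_{i+1}$ is either zero or the whole part of $V_i$, then all block diagonal matrices vanish on $V_{i+1}\times(V_i\ominus V_{i+1})$, and $(P_i)$ holds. So for each $i<e$ the dimension drops in some block without reaching zero. Therefore $e\le d$. We reach a contradiction by proving $(P_{e-1})$.

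*Step 2.* Let $a=e+2$ and $\beta=\kappa a$. Then $\beta+e$ equals $2e+2$ or $3e+4$, so $\beta+e\le k$. The curve $t^aAh$ absorbs $R(V_0)=T_C(Ah)$ at order $\beta$. The arc $\gamma_0(t)=x_0+t^ah+t^\beta w_0$ satisfies $G(\gamma_0(t))=t^aAh+t^\beta U_0+o(t^\beta)$, and hence $r(\gamma_0(t))=o(t^\beta)$.

Applying (A2) and Proposition 2.2 in turn for $i=1,\dots,e$, we obtain vectors $z_i$ such that $G(\gamma_{i-1}(t)+t^{\beta+i}z_i)$ absorbs $R(V_i)$ at order $\beta+i$, where

$$\gamma_i(t)=\gamma_{i-1}(t)+t^{\beta+i}\xi_i,\qquad \xi_i=z_i+w_i\quad(i<e).$$

Define $\gamma_e$ by the same formula with $\xi_e=z_e+w$, where $w$ is an arbitrary solution to $(\Sigma_e)$. Then $r(\gamma_e(t))=o(t^{\beta+e})$.

*Step 3.* By (A1), along a sequence $t\downarrow0$ there are feasible points $x_t=\gamma_e(t)+o(t^{\beta+e})$. Write $x_t=x_0+t^ah+t^\beta v_t$. Taylor's formula gives

$$0\preceq X_t:=t^{-\beta}G(x_t)|_{V_0}=(Av_t+B)|_{V_0}+O(t^a)=\Big(U_0+\sum_{i=1}^et^iA\xi_i\Big)\Big|_{V_0}+o(t^e). \tag{2.6}$$

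We have $U_0|_{V_1}=0$. If the coefficients preceding $A\xi_i$ vanish on $V_i\times V_i$, then $\xi_i$ solves $(\Sigma_i)$, and so $(A\xi_i)|_{V_{i+1}}=0$. By induction, $X_t|_{V_{e-1}}=O(t^{e-1})$.

Let $V=V_{e+1}$. Since $V_{e+2}=V$, the linear space of all forms $(Av)|_V$ contains no nonzero positive semidefinite element. Some positive definite form on $V$ is therefore orthogonal to this space, which contains $B|_V=-(Aw_0)|_V$. Pairing that form with (2.6) gives $X_t|_V=O(t^a)$.

By the Cauchy–Schwarz inequality, on $V\times V_{e-1}$ the form $X_t$ is $O(t^{(a+e-1)/2})=o(t^e)$. Hence every coefficient in (2.6) vanishes there, and in particular $A(z_e+w)$ does. Subtracting the case $w=0$ gives $(P_{e-1})$. This proves (2.5).

*Step 4.* Property (2.5) is a form of Pataki's criterion for strong duality [11]. We derive the consequence that we need. Suppose $\langle c,w\rangle+q\ge0$ for all solutions to $(\Sigma_0)$.

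By (2.5), the solution set $W$ of $(\Sigma_1)$ is a subspace. On $w_0+W$, the system $(\Sigma_0)$ reduces to a strictly feasible inequality on $V_0\ominus V_1$. Duality under Slater's condition gives $Y_1\succeq0$, supported on $V_0\ominus V_1$, with

$$c-A^*Y_1\in W^\perp,\qquad \langle c,w_0\rangle+q\ge\langle Y_1,U_0\rangle .$$

The convex cone $\{A^*Y:Y\succeq0\text{ supported on }V_1\}$ has the subspace $W^\perp$ as its closure, so it equals $W^\perp$. Thus $c-A^*Y_1=A^*Y_2$ for such a matrix $Y_2$, and $\langle Y_2,U_0\rangle=0$. The matrix $Y=Y_1+Y_2\succeq0$ satisfies

$$A^*Y=c,\qquad\langle Y,B\rangle\le q .$$

In case (i), taking $q=0$ shows that $A^*N=\{w:Aw\succeq0\}^-$. This cone is closed, and it contains $-Df(x_0)$ by (A1) and Proposition 2.1. In case (ii), (A1) and Proposition 2.1 allow us to take $c=Df(x_0)$ and $q=\frac12D^2f(x_0)(h,h)$. Then $\lambda=-Y$ satisfies (2.4). □

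For semialgebraic sets we can drop (A2), the convexity of $C$ and the compactness of $\mathcal T$. The order is then no longer explicit.

**Theorem 2.7.** *For every closed semialgebraic set $C\subset\Re^m$ there is an integer $k$, depending only on $C$, with the following property. Let $x_0$ be a local solution to* (2.2)*, and let* (A1) *hold for $j\le k$. Then for each $\varepsilon>0$ there is $\rho>0$ such that $x_0$ is a local minimizer of*

$$f(x)+\varepsilon\|x-x_0\|^2+\rho\,r(x).$$

*If $C$ is also convex, then $\Lambda(x_0)\ne\emptyset$, and* (2.3) *holds for every $h\in C(x_0)$ and every nonempty convex set $\mathcal T\subset\mathcal O(h)$.*

*Proof.* Let $x_0=0$ and $f(0)=0$. Consider triples $(\varphi,H,\varepsilon)$, where $\varepsilon>0$ and $\varphi,H$ are polynomial maps of degree at most two into $\Re$ and $\Re^m$. Call a triple *bad* if for every $s>0$ there is $x$ with

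$$0<\|x\|<s,\qquad\varphi(x)>\varepsilon\|x\|^2,\qquad\operatorname{dist}(H(x),C)<s\,\varphi(x). \tag{2.7}$$

Suppose the first assertion fails for $3\varepsilon$, and let $\varphi$ and $H$ be the quadratic Taylor polynomials of $-f$ and $G$. For each $\rho$ there are then arbitrarily small $x\ne0$ with $\varphi(x)>2\varepsilon\|x\|^2+\rho\operatorname{dist}(H(x),C)$. So $(\varphi,H,2\varepsilon)$ is bad.

Choose corresponding points $x_\nu$, for a sequence $s_\nu\downarrow0$, such that $x_\nu/\|x_\nu\|\to u$. Let $P$ be the orthogonal projection onto $Z=\ker A\cap\ker Df(0)$. Replacing $x_\nu$ by $x_\nu-P(x_\nu-\|x_\nu\|u)$ changes $\varphi$ and $H$ by $o(\|x_\nu\|^2)$. Hence $(\varphi,H,\varepsilon)$ remains bad on $Z^\perp+\Re Pu$, a space of dimension at most $m+2$.

The bad triples in at most $m+2$ variables form a semialgebraic family that depends only on $C$. By semialgebraic choice [5, Chapter 6], (2.7) has a solution $x(s)$ that is semialgebraic jointly in $s$ and the triple. For a fixed triple, the graphs of the coordinates of $x(s)$ and of $\varphi(x(s))$ therefore lie in plane algebraic curves of degree at most $\Delta$, where $\Delta$ depends only on $C$.

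By Puiseux's theorem, $\gamma(t)=x(t^{\Delta!})$ is an arc, and $\varphi(\gamma(t))=ct^j+o(t^j)$ with $c>0$ and $j\le k:=\Delta\cdot\Delta!$. By (2.7), $\|\gamma(t)\|^2=O(t^j)$. It follows that $r(\gamma(t))=o(t^j)$ and $f(\gamma(t))=-ct^j+o(t^j)$. This contradicts (A1) and Proposition 2.1.

Now let $C$ be convex. By [3, (3.63)], $\mathcal T+T_C(G(x_0))\subset\mathcal O(h)$. Evaluating the penalty function on $x_0+th+\frac12t^2w$ gives

$$Df(x_0)w+D^2f(x_0)(h,h)+2\varepsilon\|h\|^2+\rho\,\|Aw+D^2G(x_0)(h,h)-z\|\ge0$$

for all $w$ and all $z\in\mathcal T+T_C(G(x_0))$. By the minimax theorem [12, Corollary 37.3.2], $\rho\|\cdot\|$ can be replaced here by $\langle\lambda,\cdot\rangle$ for a single $\lambda$. Then $\lambda\in\Lambda(x_0)$ and $L(\lambda,h)-\sigma_{\mathcal T}(\lambda)\ge-2\varepsilon\|h\|^2$. Letting $\varepsilon\downarrow0$ gives (2.3), and the choice $h=0$, $\mathcal T=\{0\}$ gives $\Lambda(x_0)\ne\emptyset$. □

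Two examples show that the orders in Theorems 2.5 and 2.6 are the right ones. In both, $x_0=0$, $G(0)=0$, and $C$ is a product of half-lines and $d$ three-dimensional cones. A constraint written as $w^M\le u^{M-1}v$ means that $(u,v,w)$ belongs to the power cone

$$P_M=\{(u,v,w):u,v\ge0,\ |w|^M\le u^{M-1}v\}.$$

Note that $P_2$ is isomorphic to $\mathcal S_+^2$. We verify the following property, which implies both (A1) and (A2).

(E) *For $j\le k$, every arc with $\liminf t^{-j}r(\gamma(t))=0$ differs by $o(t^j)$ from an arc that lies in $K$ for small $t>0$.*

We order analytic germs by their values for small $t>0$, and write $\operatorname{ord}$ for the order of vanishing. If $0\le w\le u$, then $w/u$ is again such a germ, with $0/0=0$. The function $w^M/u^{M-1}$ is Lipschitz on $\{|w|\le2u\}$. Consequently, if $0\le w\le u$ and $(u,v,w)$ is within $o(t^j)$ of $P_M$ along a sequence, then $w^M/u^{M-1}\le v+o(t^j)$.

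**Example 1.** *For every $d\ge1$, order $k=2^d-1$ does not guarantee multipliers.* Let $M=k(k+1)+1$. In the variables $p_0,\dots,p_d,y_1,\dots,y_{d-1}$, minimize $f=\sum_iy_i+p_0^2-p_d$ subject to

$$p_0\ge\dots\ge p_d\ge0,\qquad 0\le y_i\le p_{i+1},\quad p_i^2\le p_{i-1}y_i\quad(1\le i<d),$$

$$p_d^M\le p_{d-1}^{M-1}\cdot p_0^{k+1},\qquad f^3\ge0. \tag{2.8}$$

The origin is a solution. A multiplier $\lambda$ would give $-Df(0)x\le\|\lambda\|\operatorname{dist}(Ax,C)$ for all $x$. Take $p_i=t^{2^{d+1}-2^{d-i}}$ and $y_i=t^{2^{d+1}}$. The left side is then asymptotic to $p_d$, while the distance is at most $t^{M-1}p_d$. So $\Lambda(0)=\emptyset$, and (2.3) fails as well.

To verify (E), truncate the arc at degree $j$. The linear constraints then hold exactly, and each coordinate is zero or has order at most $j$. Put $\tilde p_0=p_0$, $\tilde p_1=p_1$ and

$$\tilde y_i=\max\{y_i,\ \tilde p_i^2/\tilde p_{i-1}\},\qquad\tilde p_{i+1}=\max\{p_{i+1},\tilde y_i\}.$$

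By induction the changes are $o(t^j)$, and all constraints hold except possibly (2.8). If $\tilde p_d=0$, then (2.8) holds too. So let $\tilde p_d>0$, which forces $p_1\ne0$.

We claim that $\tilde p_d/\tilde p_{d-1}=O(t)$. If $p_d\ne0$, this follows from $p_d(p_d/p_{d-1})^{M-1}=o(t^j)$. Otherwise let $i$ be the last index with $p_i\ne0$. Then $\tilde p_i,\dots,\tilde p_d$ is a geometric progression and $\tilde p_{i+1}=o(t^j)$, which again gives the claim. Hence $\tilde p_d^M/\tilde p_{d-1}^{M-1}=O(t^M)$, whereas $\operatorname{ord}p_0^{k+1}<M$. The first constraint in (2.8) follows.

Suppose that $f<0$ on the new arc. Then $\tilde p_d>p_0^2$ and $\tilde p_d>\tilde y_i\ge\tilde p_i^2/\tilde p_{i-1}$ for $1\le i<d$. In particular $\tilde p_d=p_d$, so $\operatorname{ord}\tilde p_d\le k$. The integers $\beta_i=\operatorname{ord}\tilde p_d-\operatorname{ord}\tilde p_i$ satisfy

$$\beta_{d-1}\ge1,\qquad\beta_{i-1}\ge2\beta_i,\qquad\operatorname{ord}\tilde p_d\ge2\beta_0 .$$

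Thus $\operatorname{ord}\tilde p_d\ge2^d>k$, a contradiction. This proves (E).

**Remark.** If the constraint $f^3\ge0$ is deleted, the same construction satisfies (E) for any prescribed $k\ge1$. The vector $-Df(0)$ still lies in the closure of $A^*N$ but not in $A^*N$. So the hypotheses of Theorem 2.5 do not imply closedness, and Theorem 2.6(i) does not extend to power cones.

**Example 2.** *Let $d\ge7$ and $J=d-\lceil\log_2(3d)\rceil$. In Theorem 2.6, order $2J-1$ does not guarantee multipliers, and order $3J-1$ does not guarantee* (2.4).

Let $\kappa\in\{1,2\}$ and $k=(\kappa+1)J-1$. The variables are $\xi,p_1,\dots,p_d$. Write $p_0=\xi^\kappa$ and $i'=\min\{i,J\}-1$. Minimize $f=\xi p_0-p_d$ subject to

$$\xi\ge0,\qquad p_0\ge\dots\ge p_d\ge0,\qquad p_i^2\le p_{i'}\,p_{i+1}\quad(1\le i<d),$$

$$p_d^2\le p_{J-1}\cdot(\xi p_1),\qquad f^3\ge0. \tag{2.9}$$

The origin is a solution. Let $h=0$ if $\kappa=1$, and let $h$ be the unit vector of the $\xi$-axis if $\kappa=2$. Then $h$ is critical, and (2.4) reads $\langle\lambda,B\rangle\ge0$, where $B=\frac12D^2G(0)(h,h)$.

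Let $w$ have coordinates $\xi=1$, $p_i=t^i$ for $i\le J$, and $p_i=t^{J-1+2^{i-J}}$ for $i\ge J$. Then $\operatorname{dist}(Aw+B,C)\le p_d^2/p_{J-1}=o(p_d)$. A multiplier satisfying (2.4) would give

$$p_d=\langle\lambda,Aw\rangle\le\langle\lambda,Aw+B\rangle\le o(p_d),$$

which is impossible. For $\kappa=1$ this means that $\Lambda(0)=\emptyset$.

To verify (E), truncate the arc at degree $j$ and replace each $p_i$ by $\min\{p_i,p_0\}$. The monotonicity constraints then hold exactly, and each $p_i$ with $i\ge1$ is zero or has order at most $j$. Put $\tilde p_0=p_0$, $\tilde p_1=p_1$ and $\tilde p_{i+1}=\max\{p_{i+1},\tilde p_i^2/\tilde p_{i'}\}$. As before, the changes are $o(t^j)$, only (2.9) remains, and we may assume $\tilde p_d>0$. Then $p_1\ne0$ and $a=\operatorname{ord}\xi\le k$.

The ratios $\tau_i=\tilde p_i/\tilde p_{i'}$ satisfy

$$\tau_{i+1}\ge\tau_i\quad(i<J),\qquad\tau_{i+1}\ge\tau_i^2\quad(i\ge J). \tag{2.10}$$

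The constraints (2.9) say that $\tilde p_d\tau_d\le\xi p_1$ and $\tilde p_d\le\xi p_0$. If $p_d=0$ and $i$ is the last index with $p_i\ne0$, then $\tau_i=\tilde p_{i+1}/\tilde p_i=O(t)$, and (2.10) holds with equality from $i$ on. There are three cases.

*Case 1: $p_J=0$.* Then $\tau_d=\tau_J^{2^{d-J}}=O(t^{k+1})$. So $\tilde p_d\le p_1\tau_d=o(\xi p_1)$, and (2.9) holds.

*Case 2: $p_J\ne0$ and $\tau_d=O(t)$.* By (2.10), every $\tau_i$ is $O(t)$. Hence $\kappa a+J\le\operatorname{ord}p_J\le k$, and so $a<J$. Therefore $\tilde p_d=O(t^Jp_0)=o(\xi p_0)$ and $\tilde p_d\tau_d=O(t^Jp_1)=o(\xi p_1)$.

*Case 3: $\tau_d$ has a positive limit.* Then $p_d\ne0$, and $\tilde p_d\tau_d\le\xi p_1+o(t^j)$ gives $\tilde p_d=O(\xi p_1)$. Let $i$ be the first index with $\operatorname{ord}\tilde p_i=\operatorname{ord}\tilde p_d$. Then $1\le i\le J-1$ and $\tau_1\le\tau_i=O(t)$, so $\tilde p_d=o(\xi p_0)$.

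If the first constraint in (2.9) is violated, multiply $\tilde p_{i+1},\dots,\tilde p_d$ by $\theta=\xi p_1/(\tilde p_d\tau_d)<1$. This restores it. Since $(1-\theta)\tilde p_d=o(t^j)$, the changes are $o(t^j)$ and $\theta\to1$. The conic constraints with index below $i$ are untouched. The one with index $i$ is preserved because $\tilde p_i\tau_i=o(\tilde p_{i+1})$. In those with index between $i+1$ and $d-1$, the left side is multiplied by $\theta^2$ and the right side by $\theta$ or $\theta^2$. The scalar constraints are also preserved. This proves (E).

**Remark.** Example 1 shows that the orders in Theorem 2.5(i) and (iii) are exact for $d\ge1$. We do not know whether $2^{d+1}$ can be lowered in (ii) when $d\ge1$ and $C$ is not cone reducible. In Theorem 2.6 a gap of $O(\log d)$ remains.

Finally, we compare these CQs with the local error bound, or metric subregularity condition,

$$\operatorname{dist}(x,K)\le c\,r(x)\quad\text{for all $x$ near }x_0. \tag{2.11}$$

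It clearly implies (A1) for every $j$, and hence the hypothesis of Theorem 2.7. For general $C$ it need not imply (A2), since $T_C^2$ may be empty.

Conversely, no finite order implies (2.11). The system $x_2\ge0$, $(x_2-x_1^{2k})^3\ge0$ satisfies (E) at the origin, as one sees by replacing $x_2$ with $\max\{x_2,x_1^{2k}\}$. Yet (2.11) fails along the ray $(t,0)$, so the directional condition of [6] fails there too. Together with the next result, this shows that for smooth data the CQs of Theorem 2.6 are strictly weaker than (2.11).

**Proposition 2.8.** *Let $C$ be a product of semidefinite cones and let $G$ be $C^k$. Then* (2.11) *implies the Abadie CQ of order $k$.*

*Proof.* Only (A2) needs proof. Let $j\le k$. For any arc $\gamma$ we have $G(\gamma(t))=X(t)+o(t^j)$, where $X(t)$ is a symmetric matrix polynomial. By Rellich's theorem [8, Theorem II.6.1], its eigenvalues can be chosen analytic in $t$. So $\operatorname{dist}(X(t),C)$ either vanishes for small $t>0$ or is asymptotic to a multiple of an integer power of $t$.

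If $r(\gamma(t))=o(t^{j-1})$, it follows that $r(\gamma(t))=O(t^j)$. By (2.11), there are points $x_t\in K$ such that $t^{-j}(x_t-\gamma(t))$ is bounded. Any cluster point $w$ of these vectors satisfies $\liminf t^{-j}r(\gamma(t)+t^jw)=0$. By the first paragraph, applied to the arc $\gamma(t)+t^jw$, this lower limit is a limit. □
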